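# A Two-Thirds Rule for Pairwise Vote Trading in Large Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a majority can be overturned by vote trading. The setting is Jones's game, in which voters draw private utilities on two issues independently from a common positive density, meet in random pairs, and may swap a vote on one issue for a vote on the other. We compute incentives exactly and study symmetric equilibria as the group grows with the density fixed. If the two majorities average at least two thirds, then in every such equilibrium both win with probability tending to one, however intense the minorities are. The constant is sharp. More generally, we find exactly the pairs of majority sizes at which some density and equilibrium overturn one issue, or both. A key step shows that trade dies out unless it makes the two votes equally close. We also obtain the Riker–Brams paradox as an equilibrium: for two majorities of any common size below two thirds, there are densities under which trading leaves nearly every voter worse off.

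## 1 Introduction

Majority rule gives an intense minority no way to win, and vote trading is one of the oldest proposed remedies [1]. A voter who expects to lose on the issue she cares about can give up her say on another issue in return for help. The same device can do harm, since each trade affects voters who took no part in it. Riker and Brams [2] showed that a series of individually attractive trades can leave everyone worse off. Both the hope and the fear depend on a prior question: which majorities is trading strong enough to defeat?

The answer varies with the institution (see [3] for a survey). When votes are sold for money, size may offer no protection. Casella and Turban [4] describe a market equilibrium in which, as the electorate grows, a minority of any size wins about half the time. Casella and Gelman [5] study large referenda with bonus votes, which a voter can spend without anyone's consent. Barter does require consent, and much of its theory assumes that preferences are public [2, 6].

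Jones [7] introduced a model of barter with private preferences, in which a voter offers a trade to a stranger knowing only the distribution of utilities. He characterizes the equilibria when a single pair trades. A single trade almost never changes a large election, so our question belongs to his group-wide game, where all voters are paired and may trade. Jones treats that game approximately, by taking the votes to be independent, and computes examples with eleven voters. We analyze it without the approximation.

Two ideas from elsewhere shape the analysis. Comparing pivot probabilities by their exponential rates is Myerson's method for large elections [8]. Equilibria that keep several pivotal events comparably likely are familiar from multicandidate voting [9, 10]. In form, our main bound resembles Wagner's rule of three-fourths [11], under which large average majorities exclude Anscombe's paradox. Wagner's rule follows from counting, whereas ours depends on incentives.

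We make three contributions, all concerning symmetric equilibria. First, we show that trade persists in a large group only if it makes the two issues equally close. Second, we find exactly the majority sizes that can be overturned in a large group, which gives a sharp two-thirds rule. A weaker form of the rule holds in committees of every size. Third, we construct equilibria in which nearly all voters lose from trading, with majorities arbitrarily close to two thirds.

## 2 A Model of Group-wide Trading

There are $n=2m+3$ voters, where $m\ge0$, and two issues $t_1,t_2$. Throughout, $j$ denotes one issue and $k$ the other. Each voter privately and independently draws utilities $(u_1,u_2)$ from a density $f$ on $[-1,1]^2$. As in [7], all densities are continuous and positive almost everywhere. A voter receives $u_j$ if $t_j$ passes and $-u_j$ if it fails, and these payoffs add across issues.

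Let $Q_j^s$ be the probability that $u_j$ has sign $s\in\{+,-\}$. We assume that neither issue is evenly split, and label the alternatives so that
$$q_j=Q_j^+>\tfrac12>Q_j^-=r_j .$$
Thus $r_1,r_2$ are the *minority shares*, and a majority is overturned when its issue fails.

One random voter is left out and the rest are paired at random. Each voter chooses an action $A\subseteq\{1,2\}$. Including $j$ is an offer to *buy* $t_j$ and *sell* $t_k$. A trade occurs when one partner offers to buy $t_1$ and the other offers to buy $t_2$. If both partners make both offers, a fair coin sets the direction. The buyer of an issue casts both of the pair's votes on it. All votes are cast sincerely, and each issue is decided by majority.

An *equilibrium* is a symmetric Bayesian Nash equilibrium, with mixing allowed. An event has *overwhelming probability* if its probability is at least $1-e^{-cn}$ for all $n\ge n_0$, where $c>0$ and $n_0$ may depend on $f$.

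### 2.1 The Value of an Offer

Given the common strategy, consider the voters with sign $s$ on $t_j$. Let $\beta_j^s$, $\sigma_j^s$ and $\delta_j^s$ be the population masses of those who offer to buy $t_j$, who offer to sell it, and who make both offers. The first two masses include the third. The totals $\beta_j=\beta_j^++\beta_j^-$ and $\sigma_j=\sigma_j^++\sigma_j^-$ satisfy $\beta_j=\sigma_k$.

A pair casts both votes on side $s$ of $t_j$ if both members have sign $s$, or if they disagree and the member with sign $s$ buys the issue. This has probability
$$p_j^s=(Q_j^s)^2+2\beta_j^s\sigma_j^{-s}-\delta_j^+\delta_j^-\ \ge\ (Q_j^s)^2+\beta_j^s\sigma_j^{-s}. \tag{1}$$
The pair splits its votes with probability $p_j^0=1-p_j^+-p_j^-$. Define the minority's *lead* by
$$\ell_j=\sqrt{p_j^-}-\sqrt{p_j^+}.$$
By (1), $|p_j^--p_j^+|\ge|\ell_j|$. Different pairs are independent, so Hoeffding's inequality shows that the side favored by $\ell_j$ loses with probability at most
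$$\exp\big(-(m+1)\ell_j^2/2\big). \tag{2}$$

Let $\pi_j^s$ be the probability that side $s$ leads on $t_j$ by exactly one vote among the $n-2$ voters outside a given pair. Since payoffs add, the dependence between the two issues plays no role, and these four pivot probabilities are all that a trader needs to know about the rest of the group.

**Lemma 1.** *For a paired voter with signs $(s_1,s_2)$, adding the offer $j$ to an action that lacks it changes her expected payoff by*
$$2|u_j|\,\sigma_j^{-s_j}G_j-2|u_k|\,\beta_k^{-s_k}L_k. \tag{3}$$
*Here $G_j$ is a weighted average of $\pi_j^+,\pi_j^-$ with weight at least $\frac12$ on $\pi_j^{-s_j}$, and $L_k$ is a weighted average of $\pi_k^+,\pi_k^-$ with weight at least $\frac12$ on $\pi_k^{s_k}$. If the original action is empty, then $G_j=\pi_j^{-s_j}$ and $L_k=\pi_k^{s_k}$.*

*Proof.* Buying $t_j$ changes its outcome when the partner disagrees on $t_j$ and the voter's side trails by one outside the pair. Selling $t_k$ changes its outcome when the partner disagrees on $t_k$ and her side leads by one. This settles the case of the empty action.

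Suppose that she already offers $k$. Against a partner who makes both offers, the new trade now occurs half the time and replaces the opposite trade. The coefficients of $2|u_j|$ and $-2|u_k|$ become
$$\big(\sigma_j^{-s_j}-\tfrac12\delta_j^{-s_j}\big)\pi_j^{-s_j}+\tfrac12\delta_j^{-s_j}\pi_j^{s_j}
\quad\text{and}\quad
\big(\beta_k^{-s_k}-\tfrac12\delta_k^{-s_k}\big)\pi_k^{s_k}+\tfrac12\delta_k^{-s_k}\pi_k^{-s_k}.$$
These have the required form because $\delta_j^s\le\min\{\beta_j^s,\sigma_j^s\}$. ∎

The equations of [7] value each offer as though it were the voter's only one. That convention also has the form (3), and all our proofs apply to it as well.

**Lemma 2.** *On each issue, with the subscript omitted, the following hold.*

*(a) $\dfrac{qr}{m+1}(1-\ell^2)^m\le\pi^\pm\le(1-\ell^2)^m$, and $qr\le\pi^-/\pi^+\le1/(qr)$.*

*(b) $\pi^-/\pi^+\le\max\{1,\ qp^-/(rp^+)\}$.*

*(c) If $m\to\infty$ with $q$ fixed and $p^0$ bounded away from zero, then $\pi^-/\pi^+-\sqrt{p^-/p^+}\to0$.*

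*Proof.* See Appendix A. ∎

The ratio $\kappa=\pi_1^+/\pi_2^+$ measures the relative worth of the two kinds of vote. By part (a),
$$\left|\log\kappa-m\log\frac{1-\ell_1^2}{1-\ell_2^2}\right|\le\log\frac{m+1}{q_1r_1q_2r_2}. \tag{4}$$

### 2.2 Equilibria in Large Groups

Votes are exchanged one for one, yet (4) says that a vote on the closer issue is worth exponentially more. Trade must either close this gap or stop.

**Theorem 1.** *Fix $f$, and take a sequence of equilibria with $n\to\infty$ in which the probability that a pair trades is bounded away from zero. Then*
$$\ell_1^2-\ell_2^2=O\big((\log n)/n\big).$$
*Moreover, all of $\beta_j^s$, $\sigma_j^s$ and $p_j^0$ are eventually bounded away from zero.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *If $f$ is fixed and $r_1^2+q_2^2>1$, then the probability that a pair trades tends to zero along every sequence of equilibria with $n\to\infty$.*

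*Proof.* By (1), $|\ell_1|\le\sqrt{1-r_1^2}-r_1<q_2-\sqrt{1-q_2^2}\le|\ell_2|$. Apply Theorem 1. ∎

For example, trade between a 55% issue and a 90% issue always dies out.

## 3 Majorities That Can Be Overturned

Counting gives a first bound. Two members of the majority who are paired together always vote with the majority, so $q_j>1/\sqrt2\approx70.7\%$ is safe. If voters could be told what to offer, both issues could be overturned up to this level. We would take disjoint minorities, have each buy its own issue, and have the supporters of both issues sell whichever vote is wanted. In equilibrium these supporters refuse to sell in both directions, and Theorem 1 adds a further constraint.

To state the result, put $r_*=1-1/\sqrt2$ and $y(r)=\sqrt{r(2-r)}$, and define
$$R(r)=\begin{cases}
\dfrac{r}{6r-1}, & r_*<r\le\frac13,\\[2mm]
\dfrac23-r, & \frac13\le r\le\frac25,\\[2mm]
(2-r)\,\dfrac{1-y(r)}{2-y(r)}, & \frac25\le r<\frac12 .
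\end{cases}$$
Inside $(0,\frac12)^2$, let
$$\mathcal R_1=\{r_1>r_*,\ r_2>R(r_1)\},\qquad
\mathcal R_{12}=\Big\{r_1,r_2>r_*,\ \frac1{r_1}+\frac1{r_2}<6\Big\}.$$

**Theorem 2.** *Let $r_1,r_2\in(0,\frac12)$.*

*(a) Fix any density with these minority shares. If $(r_1,r_2)\notin\mathcal R_1$, then $t_1$ passes with overwhelming probability, uniformly over equilibria. If $(r_1,r_2)\notin\mathcal R_{12}$, then at least one issue passes with overwhelming probability, uniformly over equilibria.*

*(b) If $(r_1,r_2)\in\mathcal R_1$, then some density with these shares has equilibria for all large $n$ in which $t_1$ fails and $t_2$ passes with overwhelming probability. If $(r_1,r_2)\in\mathcal R_{12}$, the same holds with both issues failing. In each case the conclusion persists for all sufficiently close densities in $L^1$.*

*Proof.* See Appendix C. ∎

Exchanging the issues covers the case in which only $t_2$ fails. Table 1 gives some values.

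| $q_1$ | just above 50% | 55% | 60% | 65% | 70% | $\ge1/\sqrt2$ |
|---|---|---|---|---|---|---|
| $t_1$ can be overturned if $q_2$ is below | 82.3% | 78.1% | 73.3% | 68.3% | 62.5% | never |
| both can be overturned if $q_2$ is below | 70.7% | 70.7% | 70.7% | 68.2% | 62.5% | never |

*Table 1: The thresholds of Theorem 2, rounded.*

A large majority protects the other issue as well as its own. If $q_2\ge(11+6\sqrt3)/26\approx82.3\%$, then even the slimmest fixed majority on $t_1$ is safe in a large group. The simplest summary of the theorem concerns the average of the two majorities.

**Corollary 2 (Two-thirds rule).** *If $f$ is fixed and $(q_1+q_2)/2\ge\frac23$, then both issues pass with overwhelming probability in every equilibrium. No smaller constant has this property.*

*Proof.* Suppose that $(r_1,r_2)\in\mathcal R_1$, and let $S=r_1+r_2$. By Lemma 3 of Appendix C and the Cauchy–Schwarz inequality, some $z\in[0,1]$ satisfies
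$$2-S<\sqrt{r_1(r_1+2z)}+\sqrt{r_2(r_2+2-2z)}\le\sqrt{S(S+2)}.$$
Squaring gives $S>\frac23$. So $t_1$ is safe when $S\le\frac23$, and by symmetry so is $t_2$. For sharpness, note that $(r,r)\in\mathcal R_{12}$ whenever $\frac13<r<\frac12$. ∎

### 3.1 Group Welfare

As in [7], group welfare is the sum of the voters' payoffs. Under the two-thirds condition, trading in a large group has essentially no effect on it. In particular, trading cannot rescue a minority whose victory would raise welfare. Where a majority can be overturned, the effect can have either sign.

**Corollary 3.** *In Theorem 2(b), the density can be chosen so that, with overwhelming probability, the equilibrium outcome is the best of the four outcomes for the group. It can also be chosen so that this outcome is the worst.*

*Proof.* The construction in Appendix C.3 concentrates the density near finitely many points, with some in every quadrant. It uses only the signs and the ratio $|u_2/u_1|$ at each point. We may therefore move all points outside a chosen quadrant toward the origin along their rays, until the mean utilities have the signs of that quadrant. Choose the quadrant that agrees with the outcome on both issues, or the opposite one, and apply Hoeffding's inequality. ∎

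The harm can also be nearly unanimous, so that no comparison of utilities across voters is needed to see it.

**Theorem 3.** *For every $q\in(\frac12,\frac23)$ and $\alpha>0$, there is a density with $q_1=q_2=q$ and the following property. For all large $n$ there is an equilibrium in which, with overwhelming probability, at least $(1-\alpha)n$ voters are strictly worse off than they would be without trading. The property persists for all sufficiently close densities in $L^1$.*

*Proof.* See Appendix D. ∎

In the construction, almost everyone prefers both issues passing to both failing. Most voters who oppose only one issue still buy that issue and sell the one they value more. They are right to do so, because a willing partner almost always disagrees with them on the issue they buy, and disagrees less often on the issue they sell. Together these trades defeat both issues. The paradox of Riker and Brams thus occurs even when every voter correctly anticipates the trading strategies of all the others.

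## 4 Committees of Any Size

Theorem 1 needs a large group, but the refusal to sell in both directions does not. This gives a weaker two-thirds rule with no limit involved.

**Theorem 4.** *Let $n\ge3$ be odd and let $q_1,q_2>\frac23$. In every equilibrium, at least one issue has $p_j^+>p_j^-$, and that issue passes with probability greater than $\frac12$.*

*Proof.* See Appendix E. ∎

By Theorem 2, no constant below $\frac23$ works for all $n$.

## 5 Discussion

Two forces limit pairwise barter in a large group. A voter gives up little by selling to someone who agrees with her, so a market that favors minorities is one that supporters of both issues will not enter in both directions. A one-for-one exchange also survives only between issues that end up equally close. Together with counting, these facts give the exact boundary in Theorem 2.

The results have limits. They concern two issues, one round of random pairing, and symmetric equilibria. The protection of large majorities holds for every density, but the group size at which it takes effect may depend on the density. The densities that overturn majorities are built for the purpose, although they form open sets. We do not claim that the overturning equilibria would be selected, and it is always an equilibrium for nobody to make an offer. It would be interesting to know how the thresholds change with repeated pairing, with more issues, or with independent utilities.

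## Appendix A: Proof of Lemma 2

The margin outside a pair is $2S_m+U$. Here $S_m$ is a sum of $m$ independent steps equal to $1,0,-1$ with probabilities $p^+,p^0,p^-$, and $U=\pm1$ is the unpaired vote. Put
$$\rho=p^0+2\sqrt{p^+p^-}=1-\ell^2,\qquad \lambda=\sqrt{p^+/p^-},\qquad \gamma=2\sqrt{p^+p^-}/\rho .$$
Let $w_i$ be the probability that the walk with step probabilities $\gamma/2,\,1-\gamma,\,\gamma/2$ is at $i$ after $m$ steps. Comparing the walks path by path gives $\Pr(S_m=i)=\rho^m\lambda^iw_i$. Since $w_{-1}=w_1$,
$$\pi^+=\rho^m(qw_0+r\lambda w_1),\qquad \pi^-=\rho^m(rw_0+q\lambda^{-1}w_1). \tag{5}$$

By (1), $q\le\lambda\le1/r$, so the four coefficients in (5) lie in $[qr,1]$. Conditional on the number of nonzero steps, the symmetric walk has at most $m+1$ possible endpoints, and either $0$ or $1$ is a most likely one. Hence $1/(m+1)\le w_0+w_1\le1$, which proves (a).

Comparing (5) term by term gives $\pi^-/\pi^+\le\max\{r/q,\ q/(r\lambda^2)\}$, which proves (b).

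For (c), note that $\gamma\ge2qr$ and $1-\gamma\ge p^0$. So there is a fixed $c>0$ with $|1-\gamma+\gamma\cos\theta|\le e^{-c\theta^2}$ for $|\theta|\le\pi$. Fourier inversion gives
$$|w_0-w_1|\le\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos\theta)\,e^{-cm\theta^2}\,d\theta=O(m^{-3/2}).$$
Since $w_0+w_1\ge1/(m+1)$, we get $w_1/w_0\to1$. Part (c) follows from (5) and the identity $(r+q/\lambda)/(q+r\lambda)=1/\lambda$. ∎

## Appendix B: Proof of Theorem 1

Take any subsequence along which all the masses converge and $\kappa$ converges in $[0,\infty]$. We show that $\kappa$ has a finite positive limit, and that all $\beta_j^s,\sigma_j^s,p_j^0$ have positive limits. This suffices: $\log\kappa$ is then bounded along the whole sequence, and (4) gives the stated rate.

A pair trades with probability at most $2\sigma_1\sigma_2$. So for each $j$, at least one of $\sigma_j^+,\sigma_j^-$ has a positive limit.

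Suppose that $\kappa\to\infty$, and choose $s$ with $\lim\sigma_1^s>0$. By Lemma 2(a), both pivot probabilities on $t_2$ are negligible compared with both on $t_1$. By (3), each type with sign $-s$ on $t_1$ eventually gains strictly from offering to buy $t_1$. Dominated convergence gives $\beta_1^{-s}\to Q_1^{-s}>0$. By (3) again, each type with sign $s$ on $t_1$ eventually loses strictly from offering to sell $t_1$. Hence $\sigma_1^s\to0$, a contradiction. The case $\kappa\to0$ is symmetric.

All four pivot probabilities are therefore within constant factors of one another. Consider the cone $C_j=\{|u_k|<\varepsilon|u_j|\}$. It has positive mass in every quadrant because $f>0$ almost everywhere.

Choose $s$ with $\lim\sigma_j^s>0$. For small fixed $\varepsilon$ and large $n$, (3) shows that the types in $C_j$ with sign $-s$ on $t_j$ offer to buy $t_j$. They are sellers of $t_k$ with both signs on $t_k$, so $\sigma_k^+$ and $\sigma_k^-$ both have positive limits. This holds for either choice of $j$.

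After shrinking $\varepsilon$, it follows that all types in $C_j$ offer to buy $t_j$, so $\beta_j^+$ and $\beta_j^-$ have positive limits. After shrinking $\varepsilon$ once more, (3) shows that the types in $C_j$ do not offer to sell $t_j$. Two such voters who disagree on $t_j$ split their votes, so $\lim p_j^0>0$. ∎

## Appendix C: Proof of Theorem 2

### C.1 The Two Regions

Define
$$\varphi(r,z)=\sqrt{r^2+2rz}-(1-r).$$
This is the lead of a minority of size $r$ if all its members offer to buy, none offers to sell, and a mass $z$ of the majority offers to sell. It is strictly increasing in both arguments and concave in $z$.

**Lemma 3.** *We have $(r_1,r_2)\in\mathcal R_1$ if and only if some $z_1\in[0,q_1]$, with $z_2=1-z_1$, satisfies*
$$\varphi(r_1,z_1)>0,\qquad \varphi(r_1,z_1)+\varphi(r_2,z_2)>0. \tag{6}$$
*We have $(r_1,r_2)\in\mathcal R_{12}$ if and only if some $z_j\in[0,q_j]$, with $z_1+z_2\le1$, satisfy*
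$$\varphi(r_1,z_1)>0,\qquad \varphi(r_2,z_2)>0. \tag{7}$$
*In both cases one can take $z_1\in(r_2,q_1)$ and $z_2=1-z_1$.*

*Proof.* We have $\varphi(r,z)>0$ exactly when $z>z_0(r):=\frac1{2r}-1$. Also $z_0(r)<1-r$ exactly when $r>r_*$. So (7) is solvable exactly when $r_1,r_2>r_*$ and $z_0(r_1)+z_0(r_2)<1$, which describes $\mathcal R_{12}$. In that case the intervals $(r_2,q_1)$ and $(z_0(r_1),1-z_0(r_2))$ intersect, and any common point serves as $z_1$.

Condition (6) requires $r=r_1>r_*$. Write $R=R(r)$, $J=[z_0(r),1-r]$ and
$$F(z)=\varphi(r,z)+\varphi(R,1-z).$$
The function $F$ is concave, and $F'(z)$ has the sign of $r(1-z)-Rz$. We claim that its maximum on $J$ is zero and is attained at some $z^*\ge\frac12$.

* If $r\le\frac13$, take $z^*=z_0(r)$, the left endpoint. Then $1-z^*=z_0(R)$, so $F(z^*)=0$. Also $F'(z^*)\le0$, since $r\le R$ and $z^*\ge\frac12$.
* If $\frac13\le r\le\frac25$, take $z^*=3r/2\in J$. Then $1-z^*=3R/2$, so $F'(z^*)=0$ and $F(z^*)=3(r+R)-2=0$.
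* If $r\ge\frac25$, take $z^*=1-r$, the right endpoint. With $x=2-r-y(r)$ we have $R=x^2/(2x+2r)$. Hence $\sqrt{R^2+2Rr}=x-R$, which says that $F(z^*)=0$. Since $R(r)$ decreases on this range, $R\le\frac4{15}\le r^2/(1-r)$, so $F'(z^*)\ge0$.

If $r_2\le R$, the sum in (6) is at most $F\le0$ on $J$, so (6) has no solution. If $r_2>R$, the sum is positive at $z^*$ and at nearby interior points of $J$. Those points lie in $(r_2,q_1)$ and solve (6). ∎

### C.2 Proof of Part (a)

Put
$$X_j=\beta_j^+\sigma_j^-,\qquad Y_j=\beta_j^-\sigma_j^+,\qquad Z_j=\beta_j^-\sigma_j^-.$$
By (1),
$$p_j^--p_j^+=r_j-q_j+2(Y_j-X_j). \tag{8}$$
Say that trade *favors the minority* on $t_j$ if $Y_j>X_j$. In that case define
$$\tau_j=\frac{\sigma_j^-/\sigma_j}{\beta_j^-/\beta_j}=\frac{X_j+Z_j}{Y_j+Z_j}<1,\qquad \Lambda_j=\max\{1,\pi_j^-/\pi_j^+\}.$$

**Lemma 4.** *Suppose that, in an equilibrium, trade favors both minorities and $\tau_j\Lambda_j<1$ for both $j$. Then $\sigma_1^++\sigma_2^+\le1$.*

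*Proof.* Suppose that making both offers is optimal for a voter with $u_1,u_2>0$. Withdrawing either offer cannot help her, so Lemma 1 gives
$$u_1\sigma_1^-G_1\ge u_2\beta_2^-L_2,\qquad u_2\sigma_2^-G_2\ge u_1\beta_1^-L_1 .$$
Here $G_j$ puts weight at least $\frac12$ on $\pi_j^-$, and $L_j$ puts weight at least $\frac12$ on $\pi_j^+$. Hence $G_j/L_j\le\Lambda_j$. Multiplying the inequalities and using $\beta_j=\sigma_k$ gives
$$1\le\frac{\sigma_1^-\sigma_2^-}{\beta_1^-\beta_2^-}\,\Lambda_1\Lambda_2=\tau_1\Lambda_1\,\tau_2\Lambda_2,$$
a contradiction. A voter counted in both $\sigma_1^+$ and $\sigma_2^+$ supports both issues and makes both offers, so such voters have mass zero. ∎

The next lemma is algebraic, so it also applies to limits of the masses.

**Lemma 5.** *If trade favors the minority on $t_j$, then $\tau_j^2\,p_j^-/p_j^+<1$.*

*Proof.* Omit the subscript and assume $\tau>0$. By (1), $p^+\ge q^2+X\ge Z+X$. Then (8) gives
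$$\frac{p^-}{p^+}<1+\frac{2(Y-X)}{X+Z}=\frac2\tau-1\le\frac1{\tau^2}.\qquad∎$$

Now fix $f$, and suppose that some sequence of equilibria with $n\to\infty$ has $\lim\ell_1\ge0$. Pass to a subsequence along which all the masses converge, and use the same symbols for their limits. By (8), $Y_1>X_1$. In particular trade does not vanish, so Theorem 1 applies. It gives $\ell_1=|\ell_2|$, $X_j>0$ and $p_j^0>0$.

By (1), $p_j^+>q_j^2$ and $p_j^-\le r_j^2+2r_j\sigma_j^+$. Therefore
$$\ell_j<\varphi(r_j,\sigma_j^+),\qquad \ell_1\ge0,\qquad \ell_1+\ell_2\ge0. \tag{9}$$

*Case 1: $Y_2>X_2$.* By Lemma 2(c), $\Lambda_j$ tends to $\max\{1,(p_j^-/p_j^+)^{1/2}\}$. By Lemma 5, the hypotheses of Lemma 4 then hold for large $n$, so $\sigma_1^++\sigma_2^+\le1$. By (9), $z_1=\sigma_1^+$ solves (6).

*Case 2: $Y_2\le X_2$.* By (8), $p_2^+\ge p_2^-+q_2-r_2$, and hence $p_2^-\le r_2$. The function $\sqrt{p+q_2-r_2}-\sqrt p$ decreases in $p$, so
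$$\sqrt{1-r_2}-\sqrt{r_2}\le-\ell_2=\ell_1<\varphi(r_1,q_1)=\sqrt{1-q_1^2}-q_1 .$$
It follows that $r_2>q_1^2$, and therefore
$$\varphi(r_2,r_1)>\varphi(q_1^2,r_1)=q_1\sqrt{1+r_1^2}-(1-q_1^2)>q_1-\sqrt{1-q_1^2}=-\varphi(r_1,q_1).$$
So $z_1=q_1$ solves (6).

In both cases $(r_1,r_2)\in\mathcal R_1$. If also $\ell_2\ge0$, then (8) places us in Case 1 and $z_j=\sigma_j^+$ solves (7), so $(r_1,r_2)\in\mathcal R_{12}$.

Thus, outside $\mathcal R_1$, there is $h>0$ such that $\ell_1\le-h$ in every equilibrium for all large $n$. Outside $\mathcal R_{12}$ the same is true of $\min\{\ell_1,\ell_2\}$. Part (a) follows from (2). ∎

### C.3 Proof of Part (b)

We prescribe the actions of most voters, let the rest optimize, and then check that the prescriptions are optimal too. Three tools are needed.

**Restricted equilibria.** Partition the types into finitely many measurable sets, and allow each a nonempty set of actions. Then some symmetric strategy is optimal against itself subject to these restrictions. Indeed, the allowed mixed strategies form a weak-$*$ compact convex subset of $L^\infty$. The ex ante payoff of one strategy against another is linear in the first. It is jointly continuous, being a polynomial in finitely many integrals of the two. The best-response correspondence thus has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [12].

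**Voters devoted to one issue.** Suppose that all eight masses $\beta_j^s,\sigma_j^s$ are at least $b>0$, and let $K\ge1/(b\,q_1r_1q_2r_2)$. By (3) and Lemma 2(a),
$$|u_j|\pi_j^+>K|u_k|\pi_k^+\quad\Longrightarrow\quad\{j\}\text{ is the unique best action}, \tag{10}$$
since adding $j$ always helps and adding $k$ always hurts.

**From points to densities.** Let $\mu$ be a distribution on finitely many points of the open square, none on an axis. Call $f$ *$\varepsilon$-close* to $\mu$ if the disc of radius $\varepsilon$ about each point $x$ has $f$-mass greater than $\mu(x)-\varepsilon$. This condition is open in $L^1$. It is met by a continuous positive density with exactly the minority shares of $\mu$: spread each point mass over its disc, and mix in weight $\varepsilon/2$ of a positive density with those shares.

A restriction on a point will apply to its whole disc, and types outside the discs are unrestricted. All masses then differ by $O(\varepsilon)$ from their values under $\mu$ with the same average actions, uniformly in $n$.

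*Step 1: Equalizing the leads.* Take $z_1\in(r_2,q_1)$ and $z_2=1-z_1$ from Lemma 3, so that $z_k>r_j$ for both $j$. Write $\varphi_j=\varphi(r_j,z_j)$.

Divide the population into two classes. The sellers of $t_j$ have mass $z_j$ and play $\{k\}$. Let a mass $e_j\in(0,r_jz_j)$ of them oppose $t_j$, and let a mass $r_j-e_j$ of the other class oppose $t_j$. Make the two signs independent within each class. Each class then has positive mass in every quadrant, and the minority shares are $r_1,r_2$. By (1), the lead on $t_j$ is $\psi_j(e_j)$, where
$$\psi_j(e)=\sqrt{r_j^2+2(r_j-e)(z_j-e)}-\sqrt{q_j^2+2(z_k-r_j+e)e}.$$

This function decreases strictly on $[0,r_jz_j]$, starting from $\varphi_j$. At the right endpoint $X_j=Y_j$, so by (8) it takes a negative value $-c_j$. Thus every lead in the nonempty interval $(-c_j,\varphi_j)$ is available.

Under (7), choose $0<h<\min\{\varphi_1,\varphi_2\}$ and arrange $\ell_1=\ell_2=h$. Under (6), choose
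$$\max\{0,-\varphi_2\}<h<\min\{\varphi_1,c_2\}$$
and arrange $\ell_1=h$, $\ell_2=-h$. The target outcome is $(o_1,o_2)=(-,-)$ in the first case and $(-,+)$ in the second.

*Step 2: A balancing group.* Remove a small mass $\eta$ of voters with signs $(o_1,o_2)$ from each class. Place them at the point $(o_1\frac12,o_2\frac12)$ and leave them unrestricted. Choose $\eta,b>0$ so small that, whatever this group does, all eight masses exceed $b$ and both leads keep their signs with $|\ell_j|>h/2$.

If the whole group plays $\{1\}$, then a mass $\eta$ has switched from $\{2\}$ to $\{1\}$ relative to Step 1. By (1), this strengthens the winning side on $t_1$ and weakens it on $t_2$, so $|\ell_1|>h>|\ell_2|$. If the whole group plays $\{2\}$, these inequalities are reversed.

Put $K=2/(b\,q_1r_1q_2r_2)$. Place the remaining voters who play $\{j\}$ at $|u_j|=\frac12$, $|u_k|=1/(8K^2)$, with their given signs, and restrict them to $\{j\}$. This defines $\mu$.

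Let $f$ be $\varepsilon$-close to $\mu$. For small $\varepsilon$, the bounds $b$ and $h/2$ still hold, and (10) applies with this $K$. There is also $\xi>0$, independent of $n$, such that $|\ell_j|\ge|\ell_k|+\xi$ whenever the whole balancing group plays $\{j\}$.

*Step 3: Removing the restrictions.* Take a restricted equilibrium. If $\kappa>2K$, then (10) makes the whole balancing group play $\{1\}$. So $|\ell_1|\ge|\ell_2|+\xi$, and (4) gives $\kappa<1$ for large $n$, a contradiction. The case $\kappa<1/(2K)$ is excluded in the same way.

Hence $1/(2K)\le\kappa\le2K$. A voter restricted to $\{j\}$ has $|u_j/u_k|>2K^2$, so by (10) her action is optimal among all four. The strategy is therefore an equilibrium of the original game. By (2), it produces the target outcome with overwhelming probability. ∎

## Appendix D: Proof of Theorem 3

We use the tools of Appendix C.3. Let $r=1-q\in(\frac13,\frac12)$ and $\omega=(2r)^{-1/4}>1$. For small $e,\eta,\zeta>0$, let $\mu$ consist of the following four groups and their mirror images. A mirror image exchanges the two coordinates and the two offers.

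| Group | Utilities | Mass | Allowed actions |
|---|---|---|---|
| I | $\frac12(-1,\omega)$ | $r-e-\eta$ | $\{1\}$ |
| II | $\frac12(-1,\omega^4)$ | $\eta$ | $\emptyset$ or $\{1\}$ |
| III | $\frac12(1,\zeta)$ | $\frac12-r$ | $\{1\}$ |
| IV | $\frac12(1,-\zeta)$ | $e$ | $\{1\}$ |

Both minority shares equal $r$, and all eight points have $u_1+u_2>0$.

Let $a_1,a_2\in[0,\eta]$ be the masses of group II and of its mirror image that make no offer. Under $\mu$,
$$\beta_j^-=r-e-a_j,\qquad \beta_j^+=\tfrac12-r+e,\qquad \sigma_j^-=e,\qquad \sigma_j^+=\tfrac12-e-a_k .$$
By (1),
$$p_1^+=p_2^+,\qquad p_1^--p_2^-=(1-2r)(a_2-a_1). \tag{11}$$
As $e,\eta\to0$, we have $p_j^--p_j^+\to3r-1>0$ and $\sigma_j^+/\beta_k^-\to\omega^4$. Fix $e,\eta$ so small that, for all $a_1,a_2\in[0,\eta]$,
$$\ell_j>0,\qquad \omega^3<\sigma_j^+/\beta_k^-<\omega^5,\qquad \omega^5\sigma_k^-<(qr)^2\beta_j^+. \tag{12}$$

Choose $b>0$ below all possible values of the eight masses. Put $K=2/(b\,q^2r^2)$ and fix $\zeta<1/(\omega K)$. Let $f$ be $\varepsilon$-close to $\mu$, and take a restricted equilibrium. The strict inequalities in (12) have slack uniform in $a_1,a_2$ and $n$, so the comparisons below remain valid for small $\varepsilon$.

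By Lemma 1, a voter with signs $(-,+)$ strictly prefers $\{1\}$ to $\emptyset$ if
$$\kappa\,\sigma_1^+/\beta_2^->|u_2/u_1|, \tag{13}$$
and strictly prefers $\emptyset$ under the reverse inequality. The mirror condition has $1/\kappa$ in place of $\kappa$.

Suppose that $\kappa\ge\omega$. By (12) and (13), all of group II makes its offer and none of its mirror image does. By (11), $\ell_1$ then exceeds $\ell_2>0$ by a fixed amount. So (4) gives $\kappa<1$ for large $n$, a contradiction. With the symmetric argument, we obtain
$$1/\omega<\kappa<\omega .$$

We now check that no restriction binds. The left side of (13) exceeds $\omega^2$, so group I prefers $\{1\}$ to $\emptyset$. For groups I and II, adding the offer $2$ to any action changes the payoff by at most
$$2|u_1|\,\pi_2^+\left(\frac{\omega^4\sigma_2^-}{qr}-\frac{qr\,\beta_1^+}{\omega}+O(\varepsilon)\right),$$
by Lemmas 1 and 2(a). This is negative by (12). Groups III and IV optimally play $\{1\}$ by (10), since $\kappa/\zeta>1/(\omega\zeta)>K$. The mirror groups are handled in the same way. The strategy is thus an equilibrium of the original game.

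Both leads are positive and bounded away from zero, so both issues fail with overwhelming probability. Without trading, both pass with overwhelming probability. Every voter in the eight discs then receives $-(u_1+u_2)<0$ in place of $u_1+u_2>0$. The discs have total mass greater than $1-8\varepsilon$. Taking $\varepsilon<\alpha/16$ and applying Hoeffding's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 4

Suppose that $\Delta_j=p_j^--p_j^+\ge0$ on both issues. By (8), trade favors both minorities. Fix an issue, omit its subscript, and put $d=3r-q$. Then $d<\frac13<q^2$.

Since $Y+Z=\beta^-\sigma\le r$, equation (8) gives
$$\tau=1-\frac{Y-X}{Y+Z}\le1-\frac{\Delta+q-r}{2r}=\frac{d-\Delta}{2r}.$$
Lemma 2(b) and $p^+\ge q^2$ give $\Lambda\le(q/r)(1+\Delta/q^2)$. Because $d<q^2$, we have $(d-\Delta)(1+\Delta/q^2)\le d$. Therefore
$$\tau\Lambda\le\frac{qd}{2r^2}=1-\frac{(q-r)(q-2r)}{2r^2}<1 .$$

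Lemma 4 now gives $\sigma_1^++\sigma_2^+\le1$. But (8) also gives $r_j\sigma_j^+\ge Y_j\ge(q_j-r_j)/2>r_j/2$, so both $\sigma_j^+$ exceed $\frac12$. This is a contradiction.

Hence $p_j^+>p_j^-$ on some issue. By the identity preceding (5), applied with $m+1$ steps, the margin among the paired voters on that issue is more likely to be positive than negative. If it is zero, the unpaired voter passes the issue with probability $q_j>\frac12$. So the issue passes with probability greater than $\frac12$. ∎
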